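# The Sharp Cost of Modeling Repeated Measures in Clustered SMARTs: When a Correctly Specified Longitudinal Analysis Loses Precision

Claude

*Autonomous unpublished manuscript*

Clustered sequential, multiple assignment, randomized trials (SMARTs) are often used to compare two adaptive interventions on an end-of-study outcome. When the outcome is measured repeatedly, a three-level marginal model can replace the static analysis of the last measurement. Simulations have suggested that this costs no precision. We ask how much it can cost when the linear mean model and the working covariance are both exactly right. All results concern large-sample variances with known weights.

For interventions that begin with different treatments, we find the worst-case ratio of longitudinal to static variance in every SMART design. The bound allows any measurement schedule, unequal cluster sizes and, under a condition on the static fit, covariates. It is sharp for piecewise linear mean models with enough measurements in the last stage. In the balanced prototypical SMART without covariates, the worst case is $(3+\sqrt5)/4\approx1.31$ with three time points and equal cluster sizes. A fourth time point in the second stage, or a second cluster size, raises it to $(3+2\sqrt2)/4\approx1.46$, which is never exceeded. In that design, with equal cluster sizes and a covariance common to all interventions, we also characterize the covariances that rule out a loss, show that the loss can be unbounded for interventions sharing a first treatment, and give an estimator that is never worse than either analysis.

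## 1 Introduction

A clustered adaptive intervention (cAI) is a sequence of rules for treating a cluster, such as a school, according to its response so far. A clustered SMART embeds several cAIs in one trial. NeCamp et al. (2017) compare them by a weighted regression of the end-of-study outcome, which we call the *static* analysis. Durham et al. (2026), building on Lu et al. (2016), extend the regression to repeated measurements nested in individuals nested in clusters. We call this the *longitudinal* analysis.

The longitudinal analysis is widely expected to be at least as precise when its covariance is modeled well. Seewald et al. (2020, Section 3.3 of the arXiv version) conjecture that working covariances closer to the truth are more efficient, and Lycurgus et al. (2023) express the same expectation. Durham et al. (2026, Section 7.3) find gains under high correlation and no loss under low correlation. They suggest that the longitudinal analysis sacrifices nothing, and that trials may therefore be sized with the static formula.

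The Gauss–Markov theorem does not justify this expectation. It is known that inverse probability weighted estimators need not be efficient (Robins et al., 1994), and that regression adjustment can hurt in unbalanced experiments (Freedman, 2008; Lin, 2013). In single-stage trials, a repeated-measures model can lose precision when it is misspecified (Wang and Du, 2023). With time-varying weights, a working correlation can cause bias (Tchetgen Tchetgen et al., 2012). For SMARTs, Seewald et al. (2020) bound the longitudinal variance at three time points under restrictions on the covariances given response. We know of no earlier result that says how large the loss can be when nothing is misspecified.

The main contribution of this manuscript is an exact answer. Theorem 1 gives the worst case for cAIs with different first treatments in any design. It shows that the loss is driven by *replication*, the reuse of one cluster for every cAI with which it is consistent, and that no choice of randomization probabilities removes it. Theorem 2 shows how the worst case in the prototypical design depends on time points and cluster sizes. Theorem 3 gives the worst case for each given covariance matrix, when that matrix is common to the cAIs and cluster sizes are equal.

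The proofs use two classical ideas. One is that a projection of a vector lies on the sphere having that vector as a diameter, as in the inequality of Buzano (1974). The other is Lagrangian duality for one quadratic constraint (Pólik and Terlaky, 2007). Our constant extends the Kantorovich constant familiar from the efficiency of least squares (Bloomfield and Watson, 1975).

## 2 Motivating Example

In a *prototypical* SMART, clusters are randomized between two options at time $0$, and non-responders are randomized again at time $t^*$. The design is *balanced* if both randomizations have probability $1/2$. Its four cAIs are indexed by $(a_1,a_2)\in\{\pm1\}^2$.

Consider such a trial with equal cluster sizes, three time points and no treatment effects. Let one cluster in ten respond ($R=1$), and let the cluster means be

$$\bar Y_0=\xi_0,\qquad \bar Y_{t^*}=\tfrac{10}{3}R+\xi_1,\qquad \bar Y_{t_T}=\tfrac{10}{3}R+\xi_2 .$$

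The $\xi$'s have mean zero and variance one, and are independent of each other and of $R$. If $|\xi_1|<5/3$, response is simply the event $\bar Y_{t^*}>5/3$.

The formulas of Appendix A3 give the following variances, scaled by the number of clusters.

| Comparison | Static | Longitudinal, true covariance |
|---|---|---|
| $(1,1)$ vs. $(-1,-1)$ | 12 | 12.6 |
| $(1,1)$ vs. $(1,-1)$ | 8 | 9.2 |

With three time points, working independence reproduces the static estimator. So independence beats the true covariance here, which disproves the conjecture above.

The reason is simple. The slope of the final outcome on the interim outcome is $1/2$, and the longitudinal estimator uses this slope to correct for chance imbalance between the second-stage groups. Those groups contain only non-responders, for whom the appropriate slope is $1/10$. The estimator overcorrects.

## 3 Clustered SMARTs with Repeated Measures

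### 3.1 Pathways and Embedded Adaptive Interventions

Consider a $K$-stage SMART with finitely many treatment options and response levels. The randomization probabilities are known and depend only on earlier treatments and responses. A *pathway* is a sequence $\omega=(a_1,r_1,\dots,r_{K-1},a_K)$ allowed by the design. Its weight $W_\omega$ is the reciprocal of the product of its randomization probabilities.

Let $\mathcal D$ be the set of embedded cAIs. Write $\mathcal P(d)$ for the pathways consistent with $d$, and identify cAIs that have the same pathways. Write $\mathcal D(\omega)$ for the cAIs consistent with $\omega$, and put

$$m_\omega=|\mathcal D(\omega)|,\qquad \Lambda=\max_\omega W_\omega m_\omega .$$

In the balanced prototypical design, $(W_\omega,m_\omega)$ is $(2,2)$ for responders and $(4,1)$ for non-responders.

### 3.2 Potential Outcomes

The $N$ clusters are independent and identically distributed. For a generic cluster, $X$ contains its size and baseline covariates, and $\mathbf Y^{(d)}$ stacks the outcomes of all its members at all times under $d$. Let $E_\omega$ be the event that the cluster would show the responses in $\omega$ if given the treatments in $\omega$. For each $d$, the events $E_\omega$ with $\omega\in\mathcal P(d)$ partition the sample space.

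We make the usual identifying assumptions.

1. **Consistency.** Outcomes do not depend on future treatments. On $E_\omega$, the vectors $\mathbf Y^{(d)}$ with $d\in\mathcal D(\omega)$ coincide, and they are observed if the cluster follows $\omega$.
2. **Randomization.** Given $X$ and all potential outcomes and responses, the cluster follows $\omega$ with probability $1_{E_\omega}/W_\omega$.

## 4 Modeling and Estimation

### 4.1 Marginal Mean Model

We assume a correct linear model $\mathbb E[\mathbf Y^{(d)}\mid X]=D_d\theta$, where $D_d=D(d,X)$. The residual $\varepsilon^{(d)}=\mathbf Y^{(d)}-D_d\theta$ has positive definite conditional covariance $V_d=V_d(X)$. The target is $c^\top\theta$, the difference in end-of-study means between two cAIs $d_1$ and $d_2$.

Our lower bounds use the *piecewise linear model*. The outcome is measured at every decision point, at the end of study $t_T$, and possibly in between. Its mean is continuous in time, linear between decision points and common to all cAIs at baseline. The slope in stage $k$ is a free parameter for each choice of the first $k$ decision rules. In the prototypical design this is the model of Durham et al. (2026),

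$$\mu_t(a_1,a_2)=\gamma_0+(\gamma_1+\gamma_2a_1)f_1(t)+(\gamma_3+\gamma_4a_1+\gamma_5a_2+\gamma_6a_1a_2)f_2(t),\tag{1}$$

where $f_1(t)=\min(t,t^*)$ and $f_2(t)=(t-t^*)_+$. With three time points it places no restriction on the means.

### 4.2 Longitudinal and Static Estimators

Let $I_i(d)$ indicate that cluster $i$ is consistent with $d$, and let $W_i$ be its weight. The longitudinal estimator solves

$$0=\sum_{i=1}^N\sum_{d\in\mathcal D}I_i(d)\,W_i\,D_{d,i}^\top V_{d,i}^{-1}(\mathbf Y_i-D_{d,i}\theta).\tag{2}$$

Under the regularity conditions of Durham et al. (2026, Theorem 1), it is asymptotically normal with the sandwich variance, and an estimated working covariance enters only through its limit. We take that limit to be the true $V_d$. We assume that $J=\sum_d\mathbb E[D_d^\top V_d^{-1}D_d]$ is finite and invertible.

Every estimator below has an influence function of the form

$$\sum_d I(d)\,W\,g_d,\qquad g_d=b_d(X)^\top\varepsilon^{(d)},\qquad\text{with}\quad\sum_d\mathbb E[D_d^\top b_d]=c.\tag{3}$$

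We call such a $g=(g_d)$ *unbiased*, and write $\mathcal V(g)$ for the variance of (3). The longitudinal estimator has $b_d=V_d^{-1}D_dJ^{-1}c$, and we denote its variance by $\mathcal V_{\rm long}$.

Call an estimator *pairwise* if $b_d=0$ for $d\notin\{d_1,d_2\}$. The static estimator solves (2) for the final outcome alone, with a separate mean for each cAI and an exchangeable working covariance. We denote its variance by $\mathcal V_{\rm stat}$. Without covariates it is a difference of two weighted means, so it is pairwise. It is also pairwise when both analyses include the same additive covariate term and the static working covariance $G$ is common to the cAIs. In that case its final-time coefficients are $\pm G^{-1}\mathbf 1/\mathbb E[\mathbf 1^\top G^{-1}\mathbf 1]$ for $d_1,d_2$, and zero otherwise.

## 5 Efficiency Comparison with Static Analysis

### 5.1 General Designs

Suppose that $d_1$ and $d_2$ begin with different treatments, and let $\mathcal P=\mathcal P(d_1)\cup\mathcal P(d_2)$. Define

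$$C=\inf_{\tau>\Lambda}\ \max_{\omega\in\mathcal P}\ \phi_\omega(\tau),\qquad \phi_\omega(\tau)=\frac{\tau}{4}\left(\frac1{W_\omega}+\frac1{\tau-W_\omega m_\omega}\right).\tag{4}$$

**Theorem 1.** *Let $d_1$ and $d_2$ begin with different treatments.*

*(a) For every correct linear mean model and every pairwise unbiased $h$, we have $\mathcal V_{\rm long}\le C\,\mathcal V(h)$.*

*(b) Take the piecewise linear model without covariates, any common cluster size, and at least $|\mathcal D|$ measurement times strictly inside the last stage. Then the supremum of $\mathcal V_{\rm long}/\mathcal V_{\rm stat}$ over all distributions satisfying the model equals $C$.*

Part (a) does not use the form of $c$, so it also covers pairwise estimators of slopes and areas under the curve.

**Corollary 1.** *Let $m=\max_{\omega\in\mathcal P}m_\omega$. For all randomization probabilities,*

$$C\ge\left(\frac{1+\sqrt m}{2}\right)^2 .$$

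*Equality holds when $W_\omega m_\omega$ is constant, that is, when the randomization amounts to drawing a cAI uniformly from $\mathcal D$.*

Thus $C>1$ as soon as a compared cAI shares a pathway with any other cAI. Uniform allocation over cAIs minimizes the worst case for all of these comparisons at once. In a one-stage, two-arm trial there is no replication, and (4) reduces to the Kantorovich constant $(W_1+W_2)^2/(4W_1W_2)$. Table 1 lists common designs.

| Who is re-randomized | Values of $(W_\omega,m_\omega)$ | $C$ |
|---|---|---|
| Everyone, with options depending on response | $(4,2)$ | $(3+2\sqrt2)/4$ |
| Non-responders (prototypical) | $(2,2),(4,1)$ | $(3+2\sqrt2)/4$ |
| Non-responders to one first-stage option | $(2,2),(4,1),(2,1)$ | $(3+2\sqrt2)/4$ |
| Everyone, without tailoring | $(4,1)$ | $1$ |
| Non-responders until they respond, three stages | $(2,4),(4,2),(8,1)$ | $9/4$ |

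*Table 1: Worst-case variance ratios when every randomization has probability 1/2.*

### 5.2 Time Points and Cluster Sizes

For the rest of the main text, the design is balanced and prototypical, the mean model is (1), and there are no covariates. Individuals are exchangeable, so a cluster of size $n$ has

$$V_d=I_n\otimes A_d+\mathbf 1\mathbf 1^\top\otimes B_d .\tag{5}$$

We compare $d_1=(1,1)$ with $d_2=(-1,-1)$. Other pairs with different first treatments follow by relabeling.

**Theorem 2.** *(a) Suppose that cluster sizes are equal, and that either there are three time points or $V_d$ does not depend on $d$. Then*

$$\mathcal V_{\rm long}\le\frac{3+\sqrt5}{4}\,\mathcal V_{\rm stat}.$$

*Equality holds for some distribution with three time points and a common covariance.*

*(b) If $V_d$ may depend on $d$, the supremum of $\mathcal V_{\rm long}/\mathcal V_{\rm stat}$ is $(3+2\sqrt2)/4$ in each of two settings:*

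- *equal cluster sizes and four time points, the fourth inside the second stage;*
- *three time points and two cluster sizes, where the sizes and their frequencies range freely and the static analysis uses its own true covariance.*

### 5.3 The Worst Case for a Given Covariance

Now let cluster sizes be equal, and let the trajectory of cluster means have the same covariance $\Sigma$ under all four cAIs. The number of time points is arbitrary. Regard $f_1$ and $f_2$ as vectors indexed by time, and let $\mathbf e$ be the unit vector of the final time. Define

$$\mathcal B_2=\{\beta:\beta^\top f_2=\mathbf e^\top f_2\},\qquad \mathcal B_1=\{\beta\in\mathcal B_2:\beta^\top f_1=\mathbf e^\top f_1\}.$$

Let $\beta_k$ minimize $\beta^\top\Sigma\beta$ over $\mathcal B_k$, and put

$$s_k=1-\frac{\beta_k^\top\Sigma\beta_k}{\mathbf e^\top\Sigma\mathbf e},\qquad\text{so that}\quad 0\le s_1\le s_2<1 .$$

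With three time points, $s_1$ is the $R^2$ of the final cluster mean on baseline, and $s_2$ is its $R^2$ on baseline and interim together.

**Theorem 3.** *In this setting, fix $\Sigma$ and a response rate $p\in(0,1)$, and consider all distributions having these values.*

*(a) The maximum of $\mathcal V_{\rm long}/\mathcal V_{\rm stat}$ is the larger root $C^*$ of*

$$(x-1+s_1)(2x-2+s_1+s_2)=x\,s_2(1-s_2).\tag{6}$$

*(b) We have $\mathcal V_{\rm long}\le\mathcal V_{\rm stat}$ for all these distributions if and only if*

$$s_1^2+s_1s_2+s_2^2\ \ge\ s_2 .\tag{7}$$

*(c) For the comparison of $(1,1)$ with $(1,-1)$, the variance ratio is unbounded whenever $s_2>0$.*

Suppose, for example, that the cluster means follow an AR(1) correlation with parameter $\rho\ge0$ at three time points. Then $s_1=\rho^4$ and $s_2=\rho^2$, and (6) gives

$$C^*=1-\rho^4+\rho(1-\rho^2)\sqrt{(1+\rho^2)/2}.$$

A loss is possible exactly when $\rho>0$ and $\rho^2+\rho^4+\rho^6<1$, that is, for $0<\rho<0.737\ldots$

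| $\rho$ | 0.10 | 0.27 | 0.45 | 0.58 | 0.80 |
|---|---|---|---|---|---|
| Response independent of outcomes, $p=1/2$ | 1.00 | 0.97 | 0.91 | 0.81 | 0.51 |
| Worst case $C^*$ | 1.07 | 1.18 | 1.24 | 1.20 | 0.85 |

*Table 2: Ratio of longitudinal to static variance for AR(1) cluster means.*

The values 0.27 and 0.58 are the within-person correlations simulated by Durham et al. (2026). They are also the correlations of the cluster means when individuals are uncorrelated. For small $\rho$, the gain in the first row is of order $\rho^2$, while the possible loss is of order $\rho$. Weak correlation therefore does not make the longitudinal analysis safe.

## 6 Working Variance Modeling

The setting of Section 5.3 admits a simple repair. Let $\bar\varepsilon^{(d)}$ be the residual trajectory of cluster means, and let $R^{(a)}$ be the response to first treatment $a$. The non-responders' share of the covariance is

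$$S=\frac12\sum_{a=\pm1}\mathbb E\big[(1-R^{(a)})\,\bar\varepsilon^{(a,a)}\bar\varepsilon^{(a,a)\top}\big].$$

Lemma 4 below shows that $\Sigma$ is the right working covariance for the first-stage part of the contrast, while $S$ is the right one for the second-stage part. Equation (2) uses one matrix for both.

Let $\tilde\beta_2$ minimize $\beta^\top S\beta$ over $\mathcal B_2$, and let $\hat\mu_d$ be the weighted average trajectory of the clusters consistent with $d$. Define

$$\tilde\Delta=\frac12\sum_{d=(a_1,a_2)}(a_1\beta_1+a_2\tilde\beta_2)^\top\hat\mu_d ,$$

with $\beta_1$ and $\tilde\beta_2$ computed from consistent estimates of $\Sigma$ and $S$.

**Proposition 1.** *In the setting of Section 5.3, let $S$ be positive definite. Then $\tilde\Delta$ has asymptotic variance $4(\beta_1^\top\Sigma\beta_1+\tilde\beta_2^\top S\tilde\beta_2)$. This is at most $\mathcal V_{\rm stat}$. It is also at most the variance of the solution of (2) under any working covariance of the form (5) that is common to the cAIs, including the true one.*

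The principle of choosing coefficients to minimize the actual variance is due to Rubin and van der Laan (2008) and Cao et al. (2009). Here it takes a closed form.

## 7 Discussion

A correctly specified longitudinal analysis of a clustered SMART can be less precise than the static analysis. For cAIs with different first treatments, the design alone limits the loss. A trial sized for the static analysis keeps its large-sample power under the longitudinal one if it is enlarged by the constant in Theorem 1, 2 or 3 that applies. For cAIs with the same first treatment, no such constant exists in the prototypical design.

These are worst-case statements. They do not conflict with the gains that Durham et al. (2026) observe in their simulations and application. The distributions that approach our constants are extreme, although Section 2 shows that an ordinary one can produce a loss. In practice, comparing an estimate of $S$ with an estimate of $\Sigma$ shows whether there is cause for concern.

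We have not treated estimated weights, small-sample corrections or misspecified working covariances. Theorem 3 and Proposition 1 also require equal cluster sizes and a common covariance.

# Technical Appendices

## A1 Preliminary Lemmas

For tuples $g=(g_d)$ of square-integrable random variables, put $\langle g,g'\rangle=\sum_d\mathbb E[g_dg'_d]$. Write $g_\omega$ for the vector $(g_d)_{d\in\mathcal D(\omega)}$.

**Lemma 1.** *We have*

$$\mathcal V(g)=\sum_\omega W_\omega\,\mathbb E\big[1_{E_\omega}(\mathbf 1^\top g_\omega)^2\big],\qquad \langle g,g'\rangle=\sum_\omega\mathbb E\big[1_{E_\omega}\,g_\omega^\top g'_\omega\big].$$

*Proof.* On pathway $\omega$, the influence function (3) equals $W_\omega\mathbf 1^\top g_\omega$. It has mean zero, and Assumption 2 gives the first identity. The second holds because the events $E_\omega$, $\omega\in\mathcal P(d)$, form a partition for each $d$. ∎

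Let $\mathcal N$ be the space of tuples $(b_d^\top\varepsilon^{(d)})_d$ with $\sum_d\mathbb E[D_d^\top b_d]=0$.

**Lemma 2.** *Let $h$ be unbiased. The tuple $g$ of the longitudinal estimator is the unique element of $h+\mathcal N$ orthogonal to $\mathcal N$. In particular, $\langle g,h-g\rangle=0$.*

*Proof.* Both tuples are unbiased, so $h-g\in\mathcal N$. If $g'$ has coefficients $b'$, conditioning on $X$ gives

$$\langle g,g'\rangle=\sum_d\mathbb E[c^\top J^{-1}D_d^\top V_d^{-1}V_d\,b'_d]=c^\top J^{-1}\sum_d\mathbb E[D_d^\top b'_d].$$

This vanishes for $g'\in\mathcal N$. Two such elements would differ by a member of $\mathcal N\cap\mathcal N^\perp=\{0\}$. ∎

**Lemma 3.** *Without covariates and under (5), equation (2) is the same equation applied to the cluster means, with covariance $A_d/n+B_d$. For a fixed $n$, every distribution of cluster means with positive definite covariances arises from clusters satisfying (5).*

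*Proof.* The design matrix has the form $\mathbf 1\otimes D$, and $V_d^{-1}(\mathbf 1\otimes D)=n^{-1}\mathbf 1\otimes(A_d/n+B_d)^{-1}D$. For the converse, give individual $j$ the trajectory $\bar Y+\delta_j-\bar\delta$, where the $\delta_j$ are independent standard normal vectors that do not depend on treatment. ∎

We therefore work with cluster means in all constructions, and drop the bars.

In the piecewise linear model with a common cluster size, the defining constraints of the model show that $\mathcal N$ is spanned by two kinds of elements:

- **(N1)** For a decision point $t$, the tuples $(\alpha_d\,\varepsilon^{(d)}_t)_d$, where the $\alpha_d$ sum to zero within each group of cAIs that agree before $t$.
- **(N2)** For a time $t$ strictly inside a stage and a cAI $d$, the tuple with $Z_t^{(d)}$ in coordinate $d$ and zero elsewhere. Here $Z_t^{(d)}$ is $\varepsilon_t^{(d)}$ minus the linear interpolation of the residuals at the two ends of that stage.

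## A2 Proofs for General Designs

### A2.1 Proof of Theorem 1(a)

Fix a pathway and drop its subscript. Let $\iota\in\mathbb R^m$ be a coordinate vector, and let $\tau>Wm$. The matrix $H=\tau I-W\mathbf 1\mathbf 1^\top$ is positive definite, with

$$H^{-1}=\frac1\tau\Big(I+\frac{W}{\tau-Wm}\mathbf 1\mathbf 1^\top\Big).$$

Completing the square in $\tau y\,\iota^\top x-x^\top Hx$ gives, for all $x\in\mathbb R^m$ and $y\in\mathbb R$,

$$W(\mathbf 1^\top x)^2+\tau\big(y\,\iota^\top x-|x|^2\big)\le\phi(\tau)\,Wy^2.\tag{A.1}$$

Equality holds at

$$x=\frac y2\Big(\iota+\frac{W}{\tau-Wm}\mathbf 1\Big),\qquad\text{where}\qquad y\,\iota^\top x-|x|^2=\phi'(\tau)\,Wy^2.\tag{A.2}$$

No pathway is consistent with both $d_1$ and $d_2$. So a pairwise $h$ has $h_\omega=y_\omega\iota_\omega$, where $\iota_\omega$ marks the compared cAI if $\omega\in\mathcal P$, and $y_\omega=0$ otherwise.

Let $g$ be the longitudinal tuple and let $\tau>\Lambda$. Apply (A.1) with $x=g_\omega$, multiply by $1_{E_\omega}$, take expectations and sum over $\omega$. Lemma 1 gives

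$$\mathcal V(g)+\tau\langle g,h-g\rangle\le\max_{\omega\in\mathcal P}\phi_\omega(\tau)\,\mathcal V(h).$$

The inner product is zero by Lemma 2. Take the infimum over $\tau$. ∎

### A2.2 Proof of Theorem 1(b)

We first find numbers that give equality in the argument above. We then construct a distribution whose longitudinal estimator approximates them.

**Step 1: extremal numbers.** Each $\phi_\omega$ is convex on $(W_\omega m_\omega,\infty)$ and diverges at both ends. So $\max_{\mathcal P}\phi_\omega$ attains the value $C$ at some $\tau\ge\Lambda$, and $\tau>W_\omega m_\omega$ for all $\omega\in\mathcal P$.

The optimality condition for a maximum of convex functions provides probabilities $\pi_\omega$, supported on $\{\omega\in\mathcal P:\phi_\omega(\tau)=C\}$, such that

$$\kappa:=\sum_\omega\pi_\omega\phi_\omega'(\tau)\ge0,\qquad\text{and }\kappa=0\text{ unless }\tau=\Lambda .$$

For $\omega\in\mathcal P$, put $y_\omega=(\pi_\omega/W_\omega)^{1/2}$ and define $x_\omega$ by (A.2). Outside $\mathcal P$, put $y_\omega=0$ and $x_\omega=0$, with one exception. If $\kappa>0$, choose $\omega_0$ with $W_{\omega_0}m_{\omega_0}=\Lambda=\tau$. This pathway lies outside $\mathcal P$, and we put $x_{\omega_0}=(\kappa/m_{\omega_0})^{1/2}\mathbf 1$. The left side of (A.1) then vanishes at $\omega_0$.

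Summing (A.2), and then the equality case of (A.1), yields

$$\sum_\omega W_\omega y_\omega^2=1,\qquad\sum_\omega y_\omega\iota_\omega^\top x_\omega=\sum_\omega|x_\omega|^2>0,\qquad\sum_\omega W_\omega(\mathbf 1^\top x_\omega)^2=C.\tag{A.3}$$

**Step 2: outcomes at the ends of stages.** Choose potential responses such that $\mathbb P(E_\omega)>0$ for all $\omega$. Let $\xi,\xi',\zeta,(\zeta_d)_{d\in\mathcal D},(\nu_t)_t$ be independent standard normal variables, independent of the responses. Put $u_\omega=\xi1_{E_\omega}/\mathbb P(E_\omega)^{1/2}$, and fix $\epsilon>0$.

Let the baseline outcome be $\zeta$, and let the outcome at each later decision point $t$ be $\nu_t$. At the end of study, let

$$Y^{(d)}_{t_T}=\sum_{\omega\in\mathcal P(d)}\sigma_\omega y_\omega u_\omega+\epsilon\xi',$$

where $\sigma_\omega=-1$ on $\mathcal P(d_2)$ and $\sigma_\omega=1$ otherwise. The static tuple is $h_{d_1}=Y_{t_T}^{(d_1)}$, $h_{d_2}=-Y_{t_T}^{(d_2)}$, and zero elsewhere.

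Our candidate for the longitudinal tuple is $g=\lambda\tilde g$, where

$$\tilde g_d=\sum_{\omega\in\mathcal P(d)}x_{\omega,d}\,u_\omega+\epsilon(\zeta+\zeta_d),\qquad\lambda=\frac{\langle\tilde g,h\rangle}{\langle\tilde g,\tilde g\rangle}.$$

Then $\langle g,h-g\rangle=0$. By (A.3), $\lambda>0$ and $\lambda\to1$ as $\epsilon\to0$. Define

$$\alpha_d=\frac{\mathbb E[g_d(h_d-g_d)]}{\lambda\epsilon},\qquad F_d=h_d-g_d-\alpha_d\zeta .$$

We have $\sum_d\alpha_d=0$. Since $\mathbb E[g_d\zeta]=\lambda\epsilon$, we also have $\mathbb E[g_dF_d]=0$.

**Step 3: outcomes inside stages.** It remains to specify the deviations $Z_t$ from linear interpolation. Give each $d$ its own time $t(d)$ inside the last stage. For a cluster on pathway $\omega$, put

$$Z_{t(d)}=\begin{cases}F_d,&\omega\in\mathcal P(d),\\[2pt] \nu_{t(d)}+\sum_{d'\ne d}q_{d,d'}\,\zeta_{d'},&\omega\notin\mathcal P(d),\end{cases}$$

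with constants $q_{d,d'}$ chosen below. At every other time inside a stage, put $Z_t=\nu_t$. Outcomes depend on the cAI only through the pathway, so Assumption 1 holds. All means are zero, so the mean model is correct.

For $d'\ne d$, let $p_{d,d'}$ be the probability that the pathway under $d'$ lies outside $\mathcal P(d)$. It is positive, because otherwise the partition property would force $\mathcal P(d')=\mathcal P(d)$. Now

$$\mathbb E\big[g_{d'}Z^{(d')}_{t(d)}\big]=\lambda\epsilon\,p_{d,d'}\,q_{d,d'}+(\text{a term involving no }q).$$

Choose $q_{d,d'}$ to make this expectation zero.

The covariance under each $d$ is positive definite. Indeed, each $\nu_t$ enters exactly one of the variables defined at the ends of stages or as deviations, for every $t\neq t(d)$ other than $0$ and $t_T$. The three remaining variables are $F_d$, $Y_{t_T}^{(d)}$ and $\zeta$. Of these, only $F_d$ involves $\zeta_d$, and of the other two only $Y_{t_T}^{(d)}$ involves $\xi'$.

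**Step 4: conclusion.** The difference $h-g=(\alpha_d\zeta)_d+(F_d)_d$ lies in $\mathcal N$, since $F_d=Z^{(d)}_{t(d)}$.

The tuple $g$ is orthogonal to (N1). At baseline this holds because $\mathbb E[g_d\zeta]$ does not depend on $d$, and at later decision points it holds by independence. It is orthogonal to (N2) by Steps 2 and 3.

By Lemma 2, $g$ is the longitudinal tuple. As $\epsilon\to0$, Lemma 1 and (A.3) give $\mathcal V(g)\to C$ and $\mathcal V(h)\to1$. Part (a) gives the matching upper bound. ∎

### A2.3 Proof of Corollary 1

The minimum of $\phi_\omega$ is $(1+\sqrt{m_\omega})^2/4$, attained at $\tau=W_\omega(m_\omega+\sqrt{m_\omega})$. This gives the inequality.

If $W_\omega m_\omega\equiv\Lambda$, then $\phi_\omega(\tau)=\frac\tau4\{m_\omega/\Lambda+1/(\tau-\Lambda)\}$ increases with $m_\omega$. The maximum in (4) is then the function with $m_\omega=m$, whose minimizer exceeds $\Lambda$. ∎

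This gives every row of Table 1 except the third. There, at $\tau=4+2\sqrt2$, the pair $(2,2)$ attains its minimum and the other two pairs give smaller values.

## A3 Proofs for the Prototypical Design

Put $g_a^\pm=g_{(a,1)}\pm g_{(a,-1)}$. Lemma 1 becomes

$$\mathcal V(g)=2\sum_{a=\pm1}\Big\{\mathbb E\big[(g_a^+)^2\big]+\mathbb E\big[(1-R^{(a)})(g_a^-)^2\big]\Big\}.\tag{A.4}$$

### A3.1 A Common Covariance

**Lemma 4.** *In the setting of Section 5.3, take any $\beta\in\mathcal B_1$ and $\beta'\in\mathcal B_2$. The coefficients $b_{(a_1,a_2)}=(a_1\beta+a_2\beta')/2$ are unbiased, with variance*

$$4\,(\beta^\top\Sigma\beta+\beta'^\top S\beta').\tag{A.5}$$

*The static estimator has $\beta=\beta'=\mathbf e$. The solution of (2) with a common working covariance $\Sigma'$ for the cluster means has $\beta$ and $\beta'$ equal to the minimizers of the quadratic form $\Sigma'$ over $\mathcal B_1$ and $\mathcal B_2$.*

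*Proof.* Under (1),

$$\sum_db_d^\top\mu(d)=2\beta^\top(\gamma_2f_1+\gamma_4f_2)+2\gamma_5\beta'^\top f_2=\mu_{t_T}(d_1)-\mu_{t_T}(d_2),$$

so the coefficients are unbiased.

In arm $a$, we have $b_{(a,a)}=a(\beta+\beta')/2$ and $b_{(a,-a)}=a(\beta-\beta')/2$. On responders, $\varepsilon^{(a,-a)}-\varepsilon^{(a,a)}$ is a multiple of $f_2$, which is orthogonal to $\beta-\beta'$. So $g_{(a,-a)}$ agrees on responders with $b_{(a,-a)}^\top\varepsilon^{(a,a)}$. These two variables have the same second moment, because $\Sigma$ is common. They therefore have the same second moment on non-responders too.

By Lemma 1, replacing the first variable by the second leaves $\mathcal V$ unchanged. After the replacement, $g_a^+=\pm\beta^\top\varepsilon^{(a,a)}$ and $g_a^-=\pm\beta'^\top\varepsilon^{(a,a)}$. Then (A.4) gives (A.5).

Finally, the minimizers satisfy $\Sigma'\beta\in\operatorname{span}(f_1,f_2)$ and $\Sigma'\beta'\in\operatorname{span}(f_2)$. Hence $b_d=\Sigma'^{-1}D_d\vartheta$ for one parameter vector $\vartheta$. Unbiasedness forces $\vartheta=(\sum_dD_d^\top\Sigma'^{-1}D_d)^{-1}c$, which is the coefficient given by (2). ∎

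**Proof of Proposition 1.** The estimated coefficients $\hat b_d$ satisfy the linear constraints exactly. So the error of $\tilde\Delta$ is $\sum_d\hat b_d^\top\{\hat\mu_d-\mu(d)\}$, and by Slutsky's lemma its asymptotic variance is (A.5) at $(\beta_1,\tilde\beta_2)$. This pair minimizes (A.5) over $\mathcal B_1\times\mathcal B_2$, a set that contains all the stated competitors. ∎

**Proof of Theorem 3.** Always $0\preceq S\preceq\Sigma$, and every such $S$ occurs. To see this, let nothing depend on treatment, let $R$ be Bernoulli$(p)$, and let the trajectory be $N(0,S/(1-p))$ given $R=0$ and $N(0,(\Sigma-S)/p)$ given $R=1$.

Normalize $\mathbf e^\top\Sigma\mathbf e=1$. Put $v_k=1-s_k$, $u=\Sigma^{1/2}\beta_2$, $w=\Sigma^{1/2}\mathbf e$ and $Q=\Sigma^{-1/2}S\Sigma^{-1/2}$. Then $|w|=1$, and the optimality of $\beta_2$ gives $|u|^2=u^\top w=v_2$. By Lemma 4,

$$\frac{\mathcal V_{\rm long}}{\mathcal V_{\rm stat}}=\frac{v_1+u^\top Qu}{1+w^\top Qw},\qquad0\preceq Q\preceq I.\tag{A.6}$$

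If $s_2=0$, then $\beta_1=\beta_2=\mathbf e$ and the ratio is $1$, in agreement with (a) and (b). Assume from now on that $s_2>0$.

(a) The maximum $C^*$ of (A.6) is attained by compactness, and it satisfies

$$\max_Q\operatorname{tr}\{Q(uu^\top-C^*ww^\top)\}=C^*-v_1 .$$

The matrix $uu^\top-C^*ww^\top$ has rank two. Its nonzero eigenvalues have sum $v_2-C^*$ and product $-C^*v_2(1-v_2)<0$. The left side above is its positive eigenvalue. Substituting $C^*-v_1$ into the characteristic polynomial shows that $C^*>v_1$ is a root of

$$F(x)=(x-v_1)(2x-v_1-v_2)-x\,v_2(1-v_2).$$

This is (6). Since $F$ is a convex quadratic with $F(v_1)<0$, $C^*$ is the larger root.

(b) Since $v_1\le1$ and $F(v_1)<0$, we have $C^*\le1$ if and only if $F(1)\ge0$. This is (7).

(c) As in Lemma 4, the longitudinal coefficients for this contrast are $b_{(1,a_2)}=a_2\beta_2$ and $b_{(-1,a_2)}=0$. The static coefficients have $\mathbf e$ in place of $\beta_2$. For the distributions constructed above, (A.4) gives the variances $8u^\top Qu$ and $8w^\top Qw$. Take $Q=I-(1-\epsilon)ww^\top$. The ratio is then at least $v_2(1-v_2)/\epsilon$. ∎

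In Section 2, the interim and final block of $\Sigma$ is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and that of $S$ is $\left(\begin{smallmatrix}1&0.1\\0.1&1\end{smallmatrix}\right)$. There $\beta_1=\mathbf e$ and $\beta_2=(0,-\tfrac12,1)^\top$, which gives the tabulated values.

### A3.2 Proof of Theorem 2(a)

Let $u,w$ lie in a Hilbert space with $\langle u,w-u\rangle=0$, and let $P$ be a linear contraction. Then $\|u-w/2\|=\|w\|/2$, so $\|Pu\|\le(\|w\|+\|Pw\|)/2$. The largest eigenvalue of $\frac14\left(\begin{smallmatrix}5&1\\1&1\end{smallmatrix}\right)$ is $(3+\sqrt5)/4$. Hence

$$\|w\|^2+\|Pu\|^2\le\frac{3+\sqrt5}{4}\big(\|w\|^2+\|Pw\|^2\big).\tag{A.7}$$

For a common covariance, apply (A.7) to (A.6) with $P=Q^{1/2}$, and use $v_1\le1$.

For three time points, $\mathcal N$ is spanned by (N1) alone. In the coordinates $g_a^\pm$, it is the direct sum of a subspace in the pair $(g_1^+,g_{-1}^+)$ and the span of $\varepsilon_0$ and $\varepsilon_{t^*}^{(a)}$ in each $g_a^-$. Also,

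$$\langle g,g\rangle=\frac12\sum_a\big(\|g_a^+\|^2+\|g_a^-\|^2\big),$$

so the projection in Lemma 2 acts on these three blocks separately. With $h$ the static tuple, it follows that

$$\sum_a\|g_a^+\|^2\le\sum_a\|h_a^+\|^2,\qquad\langle g_a^-,h_a^--g_a^-\rangle=0 .$$

Moreover $h_a^-=\pm h_a^+$. Apply (A.7) in each arm, with $P$ equal to multiplication by $1-R^{(a)}$, and use (A.4).

For equality, take three time points and a common $\Sigma$ with $s_1=0$ and $s_2=(3-\sqrt5)/2$. The larger root of (6) is then $(3+\sqrt5)/4$. ∎

### A3.3 Proof of Theorem 2(b)

The upper bound is Theorem 1(a) with Corollary 1.

In both constructions, $R$ is Bernoulli$(1/2)$, all means are zero, and the baseline is independent noise. The two arms have the same potential outcomes, with $(a,a)$ playing the role of "cAI 1" and $(a,-a)$ that of "cAI 2". Elements of $\mathcal N$ built from the baseline are orthogonal to everything else, so the problem splits into two identical arms. We work in one arm and write tuples as pairs. Put $(k_1,k_2)=(\cos\frac\pi8,\sin\frac\pi8)$.

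**Four time points.** Let $U$ and $U'$ have mean zero and variance one, with $U$ supported on responders and $U'$ on non-responders. Put $Y_{t^*}=U'$ and $Y_{t_T}=U$. At the fourth time, let the deviation from interpolation be $U+Mk_jU'$ under cAI $j$. The two cAIs agree on responders, as consistency requires.

Here $h=(U,0)$, and $\mathcal N$ is spanned by

$$(U',-U'),\qquad(U+Mk_1U',\,0),\qquad(0,\,U+Mk_2U').\tag{A.8}$$

In the four-dimensional space of pairs built from $U$ and $U'$, the orthogonal complement of (A.8) is spanned by $(k_1U-U'/M,\ k_2U-U'/M)$. So the projection of $h$ tends to $k_1(k_1U,k_2U)$ as $M\to\infty$. By Lemma 1,

$$\frac{\mathcal V(g)}{\mathcal V(h)}\to(k_1^2+k_1k_2)^2=\frac{3+2\sqrt2}{4}.$$

The covariances in this construction are singular. Adding small independent noise to each measurement makes them positive definite. The projection varies continuously with the noise, because the spanning vectors are linearly independent.

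**Two cluster sizes.** Let class 1 have size $1$ and class 2 have size $n$. The classes have probabilities $p_1,p_2$ and are independent of $R$. Write $Y_t^\ell=Y_t1\{\text{class }\ell\}/p_\ell$. Coefficients may now depend on the class, so $\mathcal N$ is spanned by

$$(Y^2_{t^*},-Y^2_{t^*}),\quad(Y^1_{t_T}-Y^2_{t_T},0),\quad(0,Y^1_{t_T}-Y^2_{t_T}),\quad(Y^1_{t^*}-Y^2_{t^*},0),\quad(0,Y^1_{t^*}-Y^2_{t^*}).$$

Take orthonormal $U,U',U''$, each with mean zero in each class. Let $U$ be supported on responders in class 1, $U'$ on non-responders in class 2, and $U''$ on class 1. Put

$$Y^1_{t_T}=U,\qquad Y^1_{t^*}=LU'',\qquad Y^2_{t^*}=U',\qquad Y^2_{t_T}=-Mk_jU'\ \text{ under cAI }j .$$

The first three spanning vectors are (A.8). As $L\to\infty$, the last two, divided by $L$, tend to $(U'',0)$ and $(0,U'')$. These are orthogonal to (A.8) and to the unbiased tuple $(U,0)$. So $g$ has the same limit as before when $L\to\infty$ and then $M\to\infty$.

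The static estimator weights the two classes by inverse variance. Its tuple is

$$h=\Big(\frac{M^2k_1^2\,U-Mk_1U'}{1+M^2k_1^2},\ 0\Big)\to(U,0).$$

The ratio again tends to $(3+2\sqrt2)/4$, and we add small noise within each class as before.

It remains to satisfy (5) with the same $A_d,B_d$ for both sizes. The covariances $\Gamma_{d,\ell}$ of the vectors $Y^\ell$, and the variance ratio, can be held fixed while $p_2$ and $n$ vary. The cluster mean in class $\ell$ has covariance $\Sigma_{d,\ell}=p_\ell\Gamma_{d,\ell}$. Choose $p_2$ so small that $\Sigma_{d,2}\prec\Sigma_{d,1}$, and then $n$ so large that $n\Sigma_{d,2}\succ\Sigma_{d,1}$. The matrices

$$A_d=\frac{n(\Sigma_{d,1}-\Sigma_{d,2})}{n-1},\qquad B_d=\frac{n\Sigma_{d,2}-\Sigma_{d,1}}{n-1}$$

are positive definite, with $A_d+B_d=\Sigma_{d,1}$ and $A_d/n+B_d=\Sigma_{d,2}$.

In class 2, give individual $i$ the trajectory $Y+\sqrt2(1-R)(\delta_i-\bar\delta)$. Here $\delta_i$ is the lower Cholesky factor of $A_d$ applied to an independent standard normal vector that does not depend on $d$. The leading $2\times2$ blocks of the $A_d$ agree, so the first two measurements do not depend on the second-stage treatment. Responders are unchanged. Thus consistency and (5) both hold. ∎
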